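# Streaming Learners Reach Local Minima when Users Choose

Claude

*Autonomous unpublished manuscript*

## Abstract

When several services learn from one stream of users, each is trained only on the users who pick it. Su and Dean (2024) showed that the resulting process, multi-learner streaming gradient descent (MSGD), approaches stationary points of the overall user loss. Such points need not be local minima, and their theorem gives no rate. We prove convergence to local minima using only the bounded, nondegenerate noise of the user stream. Under an error bound, we obtain a strict local minimum, an almost sure rate, and a sharp step-size threshold. The error bound holds for every user distribution after an arbitrarily small random weight decay. With slower steps, unmodified MSGD avoids all non-minimizing points of tame objectives, however degenerate. We also prove stationarity without assuming that the models stay apart.

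## 1 Introduction

Recommendation engines and conversational assistants improve by training on the traffic they attract. Their users are free to go elsewhere, so every update also changes who supplies the next data point. It is not obvious that a market of such services settles in a state that is good for its users.

Su and Dean (2024) modeled this process by MSGD. For steps $\eta_c/t$, they proved that the overall loss $f$ converges and that the models approach the stationary set of $f$. They assume convex Lipschitz smooth losses, a continuous density with bounded support, a margin condition, distinct models, and a compact stationary set. Narang et al. (2026) extended the conclusion to general Robbins–Monro steps, assuming bounded iterates.

Neither result shows that the limit is locally optimal, that it is a single point, or how fast it is approached. Standard saddle-avoidance theorems do not fill this gap. The loss has concave kinks where users are indifferent or models coincide, and its saddles can be degenerate.

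Our main tool is a steering lemma. With probability bounded below, MSGD with step size $\eta$ either moves to any prescribed target at distance $O(\sqrt\eta)$ or lowers the loss by a multiple of $\eta$. The lemma uses only a quadratic upper bound on $f$, so it tolerates kinks and discontinuous drift.

We make three contributions. (1) We prove criticality for arbitrary populations and smooth nonconvex losses, and show that colliding models do not obstruct stationarity. (2) Under an error bound, we prove convergence to a strict local minimum, at rate $O(\log\log t/t)$ for steps $\eta_c/t$. Neither this rate nor our threshold on $\eta_c$ can be improved. (3) For tame losses and logarithmically decaying steps, we prove that every limit point is a local minimum, with no strict-saddle or genericity assumption.

## 2 Related Work

Three lines of work bear on our result.

First, *learning under user choice* leads to specialization (Ginart et al., 2021; Dean et al., 2024). The streaming guarantees of Su and Dean (2024) and Narang et al. (2026) are the closest to ours, and both stop at stationarity.

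Second, *online $k$-means* is a special case of MSGD. Analyses for continuous distributions assume that the centers stay apart (Pagès, 1998; Patra, 2011), or that stationary points do not accumulate at collisions (Dasgupta et al., 2022). Tang and Monteleoni (2017) obtain $O(1/t)$ rates on finite data sets under further conditions. We take the quadratic upper bound on $f$ from Dasgupta et al. and from Su and Dean.

Third, *avoidance of strict saddles* is well understood for smooth objectives (Pemantle, 1990; Mertikopoulos et al., 2020; Qiu et al., 2026). For generic linear tilts of definable functions, convergence to local minima is known under weak convexity (Bianchi et al., 2024) or subdifferential regularity (Davis et al., 2026). Concave kinks violate both conditions, and without them the conclusion can fail (Li, 2026; Li and Hu, 2026). Li and Hu show that noise with an everywhere positive density avoids certain kinks, whereas our noise may be finitely supported. Degenerate saddles can attract stochastic gradient descent (Karatapanis, 2021). For smooth objectives and constant steps, Azizian et al. (2024) show that the long-run distribution favors minimizing components. Our third result instead holds along almost every trajectory and allows kinks.

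## 3 Problem Setting

**Notation.** Users are drawn from a distribution $\mathcal P$ on a measurable space $\mathcal X$. There are $k$ services with models $\Theta=(\theta_1,\dots,\theta_k)\in\mathbb R^{kd}$. The loss $\ell(x,\theta)$ is measurable in $x$, and $R(\theta)=\mathbb E\,\ell(x,\theta)$ is the population risk. Norms are Euclidean.

### 3.1 User-Service Interaction Dynamics

With probability $\zeta\in[0,1]$, an arriving user picks a service uniformly at random. Otherwise the user picks a service of least loss, breaking ties uniformly. Let $q(x,\Theta)$ be the uniform probability vector on $\arg\min_i\ell(x,\theta_i)$. Service $i$ is then selected with probability
$$p_i(x,\Theta)=(1-\zeta)\,q_i(x,\Theta)+\zeta/k.$$

### 3.2 Learning Objective

The overall loss is
$$f(\Theta)=\mathbb E\sum_ip_i(x,\Theta)\ell(x,\theta_i)=(1-\zeta)\,\mathbb E\min_i\ell(x,\theta_i)+\frac\zeta k\sum_iR(\theta_i).$$

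## 4 Multi-learner Streaming Gradient Descent

This section collects the properties on which the analysis rests. Their proofs are in Appendix B.

### 4.1 Properties of the Learning Objective

**Assumption 1.** Each $\ell(x,\cdot)$ is nonnegative and has a $\beta$-Lipschitz gradient, where $\beta>0$. Also $R(0)<\infty$.

This assumption is in force throughout. Define $g(\Theta)\in\mathbb R^{kd}$ by its blocks $g_i(\Theta)=\mathbb E[p_i(x,\Theta)\nabla\ell(x,\theta_i)]$.

**Lemma 4.1 (Semiconcavity).** The function $f$ is finite, and for all $\Theta,\Theta'$,
$$f(\Theta')\le f(\Theta)+\langle g(\Theta),\Theta'-\Theta\rangle+\tfrac\beta2\|\Theta'-\Theta\|^2.\tag{1}$$

Thus $H=\frac\beta2\|\cdot\|^2-f$ is convex. The Clarke subdifferential $\partial f(\Theta)=\beta\Theta-\partial H(\Theta)$ consists of the vectors that can replace $g(\Theta)$ in (1). It has a closed graph, and it is a singleton exactly where $f$ is differentiable.

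**Definition 4.2.** A point is *critical* if $0\in\partial f(\Theta)$. It is *stationary* if $f$ is differentiable there and $\nabla f(\Theta)=0$.

By (1), local minimizers are stationary. Stationary points are critical.

### 4.2 The Algorithm

**MSGD (Su and Dean, 2024).** Fix $\Theta^1$ and deterministic steps $\eta_t>0$. For $t=1,2,\dots$:

1. A fresh user $x^t\sim\mathcal P$ selects service $i$ with probability $p_i(x^t,\Theta^t)$.
2. That service sets $\theta_i^{t+1}=\theta_i^t-\eta_t\nabla\ell(x^t,\theta_i^t)$. The other models are unchanged.

### 4.3 Mean and Noise of the Update

Write the update as $\Theta^{t+1}=\Theta^t-\eta_tG^t$, and let $G(\Theta)$ denote the random direction at state $\Theta$.

**Lemma 4.3.** We have
$$\mathbb E\,G(\Theta)=g(\Theta),\qquad \mathbb E\|G(\Theta)\|^2\le2\beta f(\Theta).\tag{2}$$

Call a point *excited* if, for some $\sigma>0$, we have $\mathbb E[G(\Theta)G(\Theta)^\top]\succeq\sigma^2I$ at all nearby $\Theta$. The excited points form an open set.

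**Lemma 4.4.**

1. If $\zeta>0$ and $\operatorname{Cov}_x\nabla\ell(x,\theta)$ is nonsingular for every $\theta$, then every point is excited.
2. Let $\zeta$ be arbitrary, and suppose that for every $\theta$ the law of $\nabla\ell(x,\theta)$ gives no mass to affine hyperplanes. Then a point is excited if each service is the unique best choice for a positive fraction of users.

## 5 Asymptotic Convergence Analysis

The parts of our theorem use different hypotheses, which we now introduce.

**Assumption 2.** (i) For $\theta\ne\theta'$, we have $\mathcal P(\ell(x,\theta)=\ell(x,\theta'))=0$. (ii) The initial models are distinct, and for every $\theta$ the law of $\nabla\ell(x,\theta)$ gives no mass to affine hyperplanes.

Part (i) follows from the density and margin assumptions of earlier work. Part (ii) replaces the assumption that the models remain distinct by one that can be checked in advance. Both distributional conditions hold for $k$-means and least squares when the data have a density, and for binary logistic regression when the features do. In each case the exceptional users form the zero set of a nonzero analytic function.

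**Assumption 3.** $\sup_x\ell(x,0)<\infty$.

**Definition 5.1.** A point $\Theta^*$ is *regular* if, for some $m>0$, the error bound $\|g(\Theta)\|\ge m\|\Theta-\Theta^*\|$ holds near $\Theta^*$. The *modulus* of a regular critical point is
$$\mu(\Theta^*)=\sup\{\mu\ge0:\ \|g(\Theta)\|^2\ge2\mu\,(f(\Theta)-f(\Theta^*))\text{ near }\Theta^*\}.$$

Since $0\in\partial f(\Theta^*)$, the modulus is at least $m^2/\beta$. A critical point of a $C^2$ function is regular exactly when its Hessian is invertible, but the definition also admits kinks.

**Definition 5.2.** The function $f$ is *tame* if its restriction to every closed ball is definable in an o-minimal expansion of the real field.

Semialgebraic functions are tame. Section 6.1 gives further examples.

**Theorem 5.3 (Convergence of MSGD).** Under Assumption 1, each of the following holds almost surely.

**(a)** Let $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $f(\Theta^t)$ converges and every limit point of $(\Theta^t)$ is critical. Under Assumption 2(i), every limit point with distinct models is stationary. Under all of Assumption 2, every limit point is stationary.

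**(b)** Let Assumption 3 hold, and let the steps be as in (a) and nonincreasing. Put
$$\delta=\limsup_{t\to\infty}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big),\qquad S_t=\sum_{s\le t}\eta_s.$$
If a limit point $\Theta^*$ is excited and regular, with $\delta<2\mu(\Theta^*)$, then it is a strict local minimizer, $\Theta^t\to\Theta^*$, and
$$\|\Theta^t-\Theta^*\|^2+|f(\Theta^t)-f(\Theta^*)|=O(\eta_t\log S_t).\tag{3}$$

**(c)** Let Assumption 3 hold, let $f$ be tame, and let $\eta_t=\eta_c(\log(t+1))^{-\gamma}$ with $\eta_c>0$ and $1<\gamma<2$. If the iterates are bounded, then $f(\Theta^t)$ converges. If in addition all limit points are excited, then every limit point is a local minimizer.

For $\eta_t=\eta_c/t$, the condition in (b) reads $\eta_c>1/(2\mu(\Theta^*))$ and the rate is $\log\log t/t$. The schedule $\eta_t=\eta_c\log(t+2)/(t+2)$ has $\delta=0$, so it needs no tuning and loses only a factor $\log t$. The schedules $\eta_ct^{-\gamma}$ with $\frac12<\gamma<1$ also have $\delta=0$. Corollary 6.1 gives settings in which no hypothesis on the trajectory remains.

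We outline the proof here and give it in full in Appendix C.

### 5.1 Convergence to Stationary Points

A supermartingale argument shows that every limit point is approached along a subsequence on which $g\to0$. The next lemma deals with collisions. Two nearly equal models split their users, who then pull them apart with a force that does not vanish with their distance.

**Lemma 5.4.** Let Assumption 2 hold. If each $\Theta^j$ has distinct models, $\Theta^j\to\Theta^*$, and $g(\Theta^j)\to0$, then $\Theta^*$ is stationary.

If $\zeta>0$ and $R$ is coercive, convergence of $f(\Theta^t)$ makes the iterates bounded. Part (a) then gives convergence in distance to the critical or stationary set. For convex losses and $\zeta>0$, coercivity follows from the compactness assumption of Su and Dean, provided their stationary set is nonempty (Lemma D.3).

### 5.2 Convergence to Local Minima

**Lemma 5.5 (Steering).** For $K\ge2$ and $L,\sigma>0$, there are $p_0,\eta_0\in(0,1)$, depending only on $K,L,\sigma,\beta$ and the dimension, with the following property. Suppose that:

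- $\eta\le\eta_0$, the integer $N$ satisfies $1/K\le N\eta\le2$, and $\eta_t\in[\eta/2,\eta]$ for $\tau\le t<\tau+N$;
- $\Theta^\tau=\Theta$, and $\|G\|\le L$ and $\mathbb E\,GG^\top\succeq\sigma^2I$ at all states within distance $(K+3)\sqrt\eta$ of $\Theta$;
- $\|y-\Theta\|\le K\sqrt\eta$.

Then, with probability at least $p_0$, some $t\in[\tau,\tau+N]$ satisfies either
$$f(\Theta^t)\le f(\Theta)-K\eta,$$
or both
$$\|\Theta^t-y\|\le2\sqrt\eta\quad\text{and}\quad f(\Theta^t)\le f(y)+2\beta\eta.$$

For (b), we show that iterates converging to $\Theta^*$ come within $O(\sqrt{\eta_t})$ of it infinitely often. If $\Theta^*$ is not a minimizer, each visit gives a fixed chance of being steered below $f(\Theta^*)$ and escaping.

For (c), the way down may be a long flat valley. We follow it with $O(\eta^{-1/2})$ applications of the lemma. An attempt succeeds with probability at least $\exp(-O(\eta_t^{-1/2}))=t^{-o(1)}$, so some attempt eventually succeeds.

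**Remark 5.6 (Boltzmann-rational users).** Su and Dean leave open the analysis for $p_i\propto e^{-\alpha\ell(x,\theta_i)}$, $\alpha>0$. Consider the free energy familiar from soft clustering (Rose, 1998):
$$f_\alpha(\Theta)=-\frac1\alpha\mathbb E\log\frac1k\sum_ie^{-\alpha\ell(x,\theta_i)}=\mathbb E\min_p\Big[\sum_ip_i\ell(x,\theta_i)+\frac1\alpha\mathrm{KL}(p\,\|\,\mathrm{unif})\Big].$$
The Boltzmann weights attain the minimum. Freezing them gives (1) for $f_\alpha$, and $\mathrm{KL}\ge0$ gives (2). Apart from the stationarity claims in (a), our proof uses the choice model only through (1) and (2). Since $f_\alpha$ is differentiable, Theorem 5.3 holds for $f_\alpha$ without Assumption 2. This objective exceeds the loss that users experience by at most $(\log k)/\alpha$.

## 6 Examples

The proofs for this section are in Appendix E.

### 6.1 Settings Covered

**Corollary 6.1.** Let Assumptions 1 and 3 hold, let $\zeta>0$, and let $\operatorname{Cov}_x\nabla\ell(x,\theta)$ be nonsingular for every $\theta$. In items 1 and 2, take steps as in Theorem 5.3(b) with $\delta=0$.

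1. **Arbitrary populations.** Fix any $\lambda>0$ and add weight decay toward an anchor $\Theta^\circ$:
$$\Theta^{t+1}=\Theta^t-\eta_t\big(G^t+\lambda(\Theta^t-\Theta^\circ)\big).$$
For Lebesgue-almost every $\Theta^\circ$ and every $\Theta^1$, the iterates converge almost surely to a strict local minimizer of $f+\frac\lambda2\|\cdot-\Theta^\circ\|^2$, and (3) holds for this objective.
2. **Finite populations.** Let $\mathcal P$ have finite support, let the losses be convex, and let $R$ be coercive and strongly convex on bounded sets. Then unmodified MSGD converges almost surely to a strict local minimizer of $f$ at rate (3). Steps $\eta_c/t$ with $\eta_c$ large enough also suffice.
3. **Tame populations.** Let $f$ be tame, the losses convex, and $R$ coercive. With the steps of Theorem 5.3(c), unmodified MSGD is almost surely bounded, and all its limit points are local minimizers of $f$.

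Item 1 needs no coordination, since each service can use its own Gaussian initialization as its anchor.

The tameness in item 3 holds when $\ell$ is jointly real-analytic and $\mathcal P$ is a finite mixture of point masses and bounded semialgebraic densities with bounded support in affine subspaces. This includes $k$-means, least squares and logistic regression with piecewise polynomial densities.

### 6.2 Sharpness

The rate (3) is attained. For $k=d=1$, $\ell=\frac12(\theta-x)^2$, bounded nonconstant $x$ and $\eta_t=1/t$, the iterates are sample means and obey the law of the iterated logarithm.

For the step-size conditions, take $d=1$, $k=2$, $\zeta=\frac12$, and users $-4,0,8$ with probabilities $\frac12,\frac14,\frac14$. Fix an odd integer $\nu\ge1$. Let $\phi$ be even, with $\phi'(2+e)=2+e^\nu$ for $|e|\le1$ and $\phi'(\theta)=\theta$ for all other $\theta\ge0$. Let $\ell(x,\theta)$ be $\phi(\theta)-x\theta$ minus its minimum over $\theta$. These losses are convex and smooth, and $f$ is tame. The case $\nu=1$ is $k$-means.

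**Proposition 6.2.** The point $\Theta^*=(-2,2)$ is critical but not a local minimizer. For $\nu=1$ it is regular with modulus $\frac12$. Start at $\Theta^*-(\frac12,\frac12)$ with $\eta_t=\eta_c(t+t_0)^{-\gamma}$. Then $\Pr(\Theta^t\to\Theta^*)\to1$ as $t_0\to\infty$ in each of these cases:

1. $\nu=\gamma=1$ and $\eta_c<1$;
2. $\frac12+\frac1{2\nu}<\gamma\le1$ and $\eta_c>0$ is arbitrary.

For $\nu=\gamma=1$, Theorem 5.3(b) excludes this limit whenever $\eta_c>1$, so its threshold is sharp. Case 2 shows that no exponent $\gamma\in(\frac12,1]$ gives the guarantee in (c) for all such polynomial schedules. The critical exponent is the one found by Karatapanis (2021) in one dimension.

## 7 Discussion

Random user arrivals are enough to carry uncoordinated services to a locally optimal market, even when the overall loss has kinks or flat saddles.

Parts (b) and (c) need excitation, which fails for a service with no users. Part (c) has no rate, and the weight decay in Corollary 6.1 slightly changes the objective. It remains open whether (c) holds for faster schedules that are not square-summable.

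## Appendix A. Notation and Background Results

Let $\mathcal F_t$ be the history before user $t$ arrives, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Write $f_t=f(\Theta^t)$ and $g^t=g(\Theta^t)$. Under Assumption 3, $G$ is bounded on compact sets (Appendix B). Given a bound $L>0$, we put $b=\beta L^2/2$.

We use Hoeffding's lemma, Azuma's inequality, the convergence theorem and maximal inequality for nonnegative supermartingales, and Lévy's law $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$. We also use the following results.

**(F1)** (Robbins and Siegmund, 1971.) Let $Y_t,Z_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le(1+a_t)Y_t-Z_t$ for summable constants $a_t\ge0$. Then almost surely $Y_t$ converges and $\sum Z_t<\infty$.

**(F2)** (Bolte et al., 2007.) Let $f$ be tame and locally Lipschitz, $Q$ compact, and $c\in\mathbb R$. There are $d_0>0$ and a continuous strictly increasing $\varphi$ on $[0,d_0]$, of class $C^1$ on $(0,d_0]$ and with $\varphi(0)=0$, such that
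$$\varphi'(|f(\Theta)-c|)\,\|v\|\ge1\quad\text{if }\Theta\in Q,\ 0<|f(\Theta)-c|\le d_0,\ v\in\partial f(\Theta).$$
We may take $\varphi$ concave: its derivative is definable, hence monotone near $0$, and if the derivative increases we replace $\varphi$ by a linear function. By compactness, the inequality implies that $f$ has finitely many critical values on $Q$.

**(F3)** (Kurdyka and Parusiński, 2006.) A definable set is a finite union of pieces in each of which path distance is at most a constant times Euclidean distance. Hence a compact definable set has finitely many connected components, and any two points of a component are joined within it by a path of uniformly bounded length.

**(F4)** (Cluckers and Miller, 2011.) If $F(x,\Theta)$ is globally subanalytic and integrable in $x$ for each $\Theta$, then $\int F(x,\Theta)\,dx$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.

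**(F5)** (Rademacher's theorem and the area formula; Evans and Gariepy, 1992.) Let $T:\mathbb R^n\to\mathbb R^n$ be Lipschitz. For almost every $y$, the map $T$ has an invertible derivative at every point of $T^{-1}(y)$.

## Appendix B. Properties of the Learning Objective

**Proof of Lemmas 4.1 and 4.3.** Evaluating the nonnegative loss after a gradient step of size $1/\beta$ gives $\|\nabla\ell\|^2\le2\beta\ell$. Smoothness then gives $\ell(x,\theta)\le2\ell(x,0)+\beta\|\theta\|^2$. These bounds prove finiteness, the inequality in (2), and local boundedness of $G$ under Assumption 3. The identity in (2) is the definition of $g$.

Finally, $f(\Theta')\le\mathbb E\sum_ip_i(x,\Theta)\ell(x,\theta_i')$. Applying smoothness to each term gives (1). ∎

**Proof of Lemma 4.4.** If $\Theta$ is not excited, there are $\Theta^j\to\Theta$ and unit vectors $u^j\to u$ with
$$\sum_i\mathbb E\big[p_i(x,\Theta^j)\langle u_i^j,\nabla\ell(x,\theta_i^j)\rangle^2\big]\to0.$$
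Pick $i$ with $u_i\ne0$. By Fatou's lemma, $\langle u_i,\nabla\ell(x,\theta_i)\rangle=0$ for almost every $x$ with $\liminf_jp_i(x,\Theta^j)>0$. These users have full mass in case 1 and positive mass in case 2. Either is a contradiction. ∎

## Appendix C. Omitted Proofs

### C.1 Proof of Theorem 5.3(a)

By (1) and (2),
$$\mathbb E_tf_{t+1}\le(1+\beta^2\eta_t^2)f_t-\eta_t\|g^t\|^2.$$
By (F1), $f_t$ converges and $\sum\eta_t\|g^t\|^2<\infty$. Also $\sup_t\mathbb Ef_t<\infty$. By (2), the martingale $\sum\eta_t(G^t-g^t)$ is therefore bounded in $L^2$ and converges.

We claim that *every limit point $\Theta^*$ is the limit of a subsequence along which $g^t\to0$*. Otherwise there is $\epsilon>0$ such that $\|g^t\|\ge\epsilon$ at all late visits to the ball $B$ of radius $\epsilon$ about $\Theta^*$. Then $\sum\eta_t\|g^t\|\mathbf 1\{\Theta^t\in B\}<\infty$.

Choose a late $\tau$ such that $\|\Theta^\tau-\Theta^*\|$, the tail of this series, and the norms of all martingale partial sums starting at $\tau$ are less than $\epsilon/3$. By induction, $\Theta^t\in B$ for all $t\ge\tau$. This forces $\sum\eta_t<\infty$, a contradiction.

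The claim and the closed graph of $\partial f$ give criticality. Suppose almost every user has a unique best service at a critical point. Dominated convergence then shows that $f$ is differentiable there, so the point is stationary. Under Assumption 2(i), this applies whenever the models are distinct.

Under Assumption 2(ii), the models are almost surely distinct at all finite times. Indeed, a first collision requires the null event $\nabla\ell(x^t,\theta_i^t)=(\theta_i^t-\theta_j^t)/\eta_t$. The claim and Lemma 5.4 finish the proof. ∎

### C.2 Proof of Theorem 5.3(b)

**(1) Localization.** Let $Z$ be the set of limits of sequences along which $g\to0$. Its points are critical, and by C.1 it contains all limit points of the iterates. A regular point of $Z$ is isolated in $Z$, so there are only countably many. We may therefore fix one such point $\Theta^*$, excited and with $\delta<2\mu(\Theta^*)$.

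If $\Theta^*$ is a limit point, then $\Theta^t\to\Theta^*$. Otherwise, since steps near $\Theta^*$ tend to zero, there would be a limit point in a small annulus disjoint from $Z$.

Put $U=f-f(\Theta^*)$, $U_t=U(\Theta^t)$ and $\Delta=\Theta-\Theta^*$. Criticality and (1) give
$$-\|g(\Theta)\|\|\Delta\|-\tfrac\beta2\|\Delta\|^2\le U(\Theta)\le\tfrac\beta2\|\Delta\|^2.$$
Fix a small closed ball $B$ about $\Theta^*$ on which the error bound holds, $\|G\|\le L$, and $\mathbb E\,GG^\top\succeq\sigma^2I$. On $B$ we then have $|U|\le c_1\|g\|^2$ for some $c_1>0$. It suffices to work, for each large $T$, on the event
$$E=\{\Theta^t\to\Theta^*\text{ and }\Theta^t\in B\text{ for all }t\ge T\}.$$

**(2) A lower bound on the loss.** Let $K_1=4bc_1$. Suppose that $\tau\ge T$, $\Theta^\tau\in B$ and $U_\tau\le-2K_1\eta_\tau$. On the set $B\cap\{U\le-K_1\eta_\tau\}$ we have $\|g\|^2\ge4b\eta_\tau$. On $E$, the iterates must leave this set with $U>-K_1\eta_\tau$. Lemma D.1 and the maximal inequality give
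$$\Pr(E\mid\mathcal F_\tau)\le e^{-K_1/L^2}<1.\tag{4}$$
By Lévy's law, almost surely on $E$ we have $U_t>-2K_1\eta_t$ for all large $t$.

**(3) Returns to the noise scale.** Let $\delta_t=1/\eta_{t+1}-1/\eta_t\ge0$. Since $\delta<2\mu(\Theta^*)$, for $B$ small and $T$ large there is $\epsilon\in(0,\frac12)$ such that
$$\delta_tU\le(1-2\epsilon)\|g\|^2\text{ on }B,\qquad1\le\eta_t/\eta_{t+1}\le2,\qquad\eta_t\le1\qquad(t\ge T).$$
Set $\kappa=\epsilon/L^2$ and $w_t=\exp(\kappa U_t/\eta_t)$. Then
$$w_{t+1}=w_t\,e^{\kappa\delta_tU_t}\,e^{\kappa(U_{t+1}-U_t)/\eta_{t+1}}.$$
Inequality (7) of Lemma D.1, with $a=\kappa/\eta_{t+1}$, gives
$$\mathbb E_tw_{t+1}\le w_t\exp\big(-\kappa(\epsilon\|g^t\|^2-2b\eta_t)\big)\qquad\text{if }\Theta^t\in B.\tag{5}$$
Hence $w_t\exp\big(\kappa\sum_{T\le s<t}(\epsilon\|g^s\|^2-2b\eta_s)\big)$, stopped on leaving $B$, is a nonnegative supermartingale. It is therefore almost surely bounded.

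On $E$, step (2) bounds $w_t$ away from zero, so the sums are bounded above. Since $\sum\eta_t=\infty$, we have $\epsilon\|g^t\|^2\le3b\eta_t$ infinitely often. By regularity, there is a constant $K_2$ such that, almost surely on $E$,
$$\|\Theta^\tau-\Theta^*\|\le K_2\sqrt{\eta_\tau}\quad\text{for infinitely many }\tau.\tag{6}$$

**(4) Non-minimizers are avoided.** Suppose $\Theta^*$ is not a local minimizer. For small $s>0$, let $y$ minimize $U+\frac m4(\|\Delta\|-s/2)_+^2$ over $\|\Delta\|\le s$. The minimum is negative, so $y\ne\Theta^*$.

If $y$ were interior, it would also locally minimize the smooth upper bound (1) at $y$ plus the penalty. This would give $\|g(y)\|\le\frac m2\|y-\Theta^*\|$, contradicting regularity. Thus $\|y-\Theta^*\|=s$ and $U(y)\le-ms^2/16$.

At a late time $\tau$ satisfying (6), take $s=K_3\sqrt{\eta_\tau}$, where $mK_3^2/16=2K_1+2\beta$. Apply Lemma 5.5 with this $y$ and
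$$\eta=\eta_\tau,\qquad N=\Big\lfloor\frac1{(\delta+1)\eta}\Big\rfloor,\qquad K=\max\Big\{K_2+K_3,\ 2K_1+\frac{\beta K_2^2}2,\ 2\delta+2\Big\}.$$
Its step condition holds because $1/\eta_{\tau+j}\le1/\eta+j(\delta+1)\le2/\eta$ for $j\le N$.

Both outcomes of the lemma give $U_t\le-2K_1\eta_\tau\le-2K_1\eta_t$. Together with (4), this yields
$$\Pr(E\mid\mathcal F_\tau)\le1-p_0\big(1-e^{-K_1/L^2}\big).$$
By (6) and Lévy's law, $\Pr(E)=0$.

**(5) The rate.** Now let $\Theta^*$ be a local minimizer. The error bound implies quadratic growth (cf. Drusvyatskiy and Ioffe, 2015). Indeed, move from $\Theta$ a distance $m\|\Delta\|/\beta$ along $-g(\Theta)$. By (1) and local minimality, $U(\Theta)\ge\frac{m^2}{2\beta}\|\Delta\|^2$ near $\Theta^*$. So the minimizer is strict, and it remains to bound $U_t$ above.

If $U_t/\eta_t\ge c_1(2b+1/\kappa)/\epsilon$, the factor in (5) is at most $e^{-\eta_t}\le1-\eta_t/2$. Otherwise $w_t$ is bounded by a constant and the factor is at most $e^{2\kappa b\eta_t}$. Thus $\bar w_t=w_t\mathbf 1\{\Theta^T,\dots,\Theta^t\in B\}$ satisfies
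$$\mathbb E_t\bar w_{t+1}\le(1-\eta_t/2)\bar w_t+C\eta_t$$
for a constant $C$. In particular, $\sup_t\mathbb E\bar w_t<\infty$.

On the block $I_j=\{t\ge T:j\le S_t<j+1\}$, the steps sum to at most $2$. The process $\bar w_t+C\sum_{s\in I_j,\,s\ge t}\eta_s$ is a nonnegative supermartingale there. Hence $\Pr(\max_{I_j}\bar w_t\ge j^2)=O(j^{-2})$. By Borel–Cantelli, almost surely on $E$ we eventually have $U_t\le(2/\kappa)\eta_t\log S_t$. ∎

### C.3 Proof of Theorem 5.3(c)

**(1) The loss converges.** Work on the event that the iterates stay in a closed ball $B$ of integer radius about the origin. Let $[a,a']$ be a rational interval containing no critical value of $f$ on $B$. By compactness and the closed graph of $\partial f$, we have $\|g\|^2\ge3\epsilon>0$ on $B\cap f^{-1}[a,a']$.

Apply Lemma D.2 with $X_t=-\langle g^t,G^t\rangle+b\eta_t$ and with $I_t$ the event that $\Theta^t$ lies in this set. We have $f_{t+1}-f_t\le\eta_tX_t$ and $f_{t+1}-f_t\to0$. So $f_t$ crosses $[a,a']$ upward only finitely often, and it does not stay in that interval forever. There are finitely many critical values on $B$, so $f_t$ converges to one of them, say $c$.

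**(2) Reduction to an exit problem.** The limit set $\Lambda$ is compact, lies in $\{f=c\}$, and is connected because the steps tend to zero. Suppose all its points are excited and one is not a local minimizer.

Choose a finite union $Q_0$ of closed rational balls with $\Lambda$ in its interior, and a rational $r>0$, such that the closed $2r$-neighborhood $Q_2$ of $Q_0$ consists of excited points. Let $Q_1$ be the closed $r$-neighborhood of $Q_0$.

The set $\Lambda$ lies in one component $\mathcal C$ of $Q_1\cap\{f\le c\}$. By (F3), the other components are at distance more than $2r'$ from $\mathcal C$, for some $r'>0$. Points with $f<c$ accumulate at the non-minimizer, so $\mathcal C$ contains a point $y^*$ with $f(y^*)<c$.

There are countably many choices of $(c,Q_0,r,\mathcal C)$, so fix one. Take constants $L,\sigma$ valid on $Q_2$, take $d_0,\varphi$ from (F2) on $Q_2$, and let $M$ bound the path lengths in $\mathcal C$. Put $U=f-c$ and
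$$D=\{\Theta\in Q_0:\ |U(\Theta)|\le d_0,\ \operatorname{dist}(\Theta,\mathcal C)\le r'\}.$$
The iterates under consideration eventually stay in $D$. We show that this has probability zero.

*Claim.* There is $C$ such that, for large $\tau$ and $\eta=\eta_\tau$, the process started anywhere in $D$ at time $\tau$ leaves $D$ within $\eta^{-3}$ steps with probability at least $e^{-C/\sqrt\eta}$.

Since $\gamma<2$, this probability is at least $\tau^{-1/2}$ for large $\tau$. The interval $[T,2T]$ contains $T/(\log T)^{O(1)}$ disjoint windows of the required length. By the Markov property, the probability of staying in $D$ throughout $[T,2T]$ then tends to zero. So it remains to prove the claim.

Throughout a window, $\eta_t\in[\eta/2,\eta]$. Write $h=\sqrt\eta$.

**(3) Descent outside a thin band.** Concavity of $\varphi$ and (F2) give $\|g\|\ge|U|/\varphi(d_0)$ on $D$. Let $\Gamma=2\varphi(d_0)\sqrt b\,h$. Then $\|g\|^2\ge4b\eta$ on each of the sets $D_\pm=D\cap\{\pm U\ge\Gamma\}$.

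By Lemma D.1, the probability of staying in either one for $N_1$ steps is at most $\exp(2d_0/(L^2\eta)-\beta\eta N_1/4)$. This is at most $\frac14$ for some $N_1=O(\eta^{-2})$. From a point with $U\le-2\Gamma$, the probability of leaving $D_-$ into $\{U>-\Gamma\}$ is at most $e^{-\Gamma/(L^2\eta)}\le\frac14$.

Each of the following therefore happens within $N_1$ steps with probability at least $\frac12$:

- from $D$, the process leaves $D$ or reaches $\{U\le\Gamma\}$;
- from $D\cap\{U\le-2\Gamma\}$, the process leaves $D$.

**(4) Descending chains inside the band.** Fix an integer $K\ge\max\{3,2\beta+1\}$, and extend $\varphi$ to an odd function. For $|u|\le2\Gamma$, put
$$\omega(u)=\varphi(u)-\varphi(u-K\eta),\qquad n(u)=2+\frac{4\omega(u)}h+\frac Mh\mathbf 1\{0\le u\le K\eta\}.$$
Note that $\omega(u)\to0$ uniformly as $\eta\to0$.

Given $y_0\in D$ with $U(y_0)\le u$, we construct points $y_0,\dots,y_n$ in $Q_1\cap\{U\le u\}$ such that
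$$\|y_{j+1}-y_j\|\le h,\qquad U(y_n)\le u-K\eta,\qquad n\le n(u).$$
Set $u'=0$ if $0\le u\le K\eta$, and $u'=u-K\eta$ otherwise. Then $0\notin(u',u]$. While $U(y_j)>u'$, let $y_{j+1}$ minimize
$$\varphi(U(y))+\frac{\|y-y_j\|^2}{4h}\quad\text{over }\|y-y_j\|\le h.$$
This is well defined because $|U|=O(h)$ on the ball. Clearly $U(y_{j+1})\le U(y_j)$.

Suppose $U(y_{j+1})>u'$. If $y_{j+1}$ were interior, replacing $f$ by its upper bound (1) and differentiating would give $\varphi'(|U|)\|g\|\le\frac12$ there. This contradicts (F2). So $y_{j+1}$ lies on the boundary, and $\varphi(U)$ has dropped by at least $h/4$.

The construction thus reaches $\{U\le u'\}$ within $1+4\omega(u)/h$ steps. It travels at most $h+4\omega(u)<\min\{r,r'\}$, so inductively it stays in $Q_1$.

If $0\le u\le K\eta$, its endpoint lies in $Q_1\cap\{U\le0\}$ within $2r'$ of $\mathcal C$, and hence in $\mathcal C$. We then append at most $1+M/h$ points along a path in $\mathcal C$ to $y^*$. Since $U(y^*)\le-K\eta$ for small $\eta$, the chain has the required properties.

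**(5) Following the chains.** Suppose the iterate is within $2h$ of $y_j$ and has $U\le U(y_j)+2\beta\eta$, as is true initially. Apply Lemma 5.5 with target $y_{j+1}$ and $N=\lceil1/\eta\rceil$. For small $\eta$, the ball in that lemma lies in $Q_2$.

With probability at least $p_0$, either $U$ falls to at most $u+2\beta\eta-K\eta\le u-\eta$, or the same two conditions hold for $y_{j+1}$. At $y_n$, these conditions also imply $U\le u-\eta$. So we pass from level $u$ to level $u-\eta$ within $Nn(u)$ steps, with probability at least $p_0^{n(u)}$.

Do this for $u_j=\Gamma-j\eta$ with $0\le j\le3\Gamma/\eta$, stopping if the process has left $D$. There are $O(1/h)$ levels, and at most $K+1$ of them lie in $[0,K\eta]$. By telescoping, $\sum_j\omega(u_j)\le2K\varphi(d_0)$. Hence $\sum_jn(u_j)=O(1/h)$.

From $D\cap\{U\le\Gamma\}$, we therefore leave $D$ or reach $\{U\le-2\Gamma\}$ within $O(\eta^{-3/2})$ steps, with probability at least $e^{-O(1/h)}$. Combining this with step (3) proves the claim. ∎

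### C.4 Proof of Lemma 5.4

The point $\Theta^*$ is critical, so we need only show differentiability. This is immediate for $\zeta=1$, so let $\zeta<1$.

Let $I$ be a maximal set of at least two indices whose limiting models share a value $\theta$. Put
$$C=\{x:\ell(x,\theta)<\ell(x,\theta_l^*)\text{ for all }l\notin I\}.$$
It suffices to prove $\mathcal P(C)=0$ for each such $I$. By Assumption 2(i), almost every user then has a unique best service at $\Theta^*$, and dominated convergence gives differentiability.

Let $\bar\theta^j$ be the average of $(\theta_i^j)_{i\in I}$. Set $r_j=\max_{i\in I}\|\theta_i^j-\bar\theta^j\|>0$ and $u_i^j=(\theta_i^j-\bar\theta^j)/r_j$. Along a subsequence, $u_i^j\to u_i$, where $\sum_{i\in I}u_i=0$ and some $u_i\ne0$. Then
$$a_i^j(x):=\langle\nabla\ell(x,\theta_i^j),u_i^j\rangle\to a_i(x):=\langle\nabla\ell(x,\theta),u_i\rangle.$$
By smoothness, $a_i^j(x)$ differs from $(\ell(x,\theta_i^j)-\ell(x,\bar\theta^j))/r_j$ by at most $\beta r_j/2$. So an index minimizing the loss within $I$ also minimizes $a_i^j(x)$ up to $\beta r_j\to0$.

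For large $j$, a user in $C$ has all best services in $I$. Almost every user outside $C$ eventually has none there. Using $\sum_{i\in I}a_i=0$ and dominated convergence,
$$0=\lim_j\sum_{i\in I}\langle g_i(\Theta^j),u_i^j\rangle=(1-\zeta)\,\mathbb E\Big[\mathbf 1_C\min_{i\in I}a_i\Big].$$
The $a_i$ sum to zero, and by Assumption 2(ii) they are almost surely not all zero. Their minimum is thus almost surely negative, so $\mathcal P(C)=0$. ∎

### C.5 Proof of Lemma 5.5

We use a moving barrier of the kind introduced by Krylov and Safonov (1980). The rescaled drift need not be bounded, which we handle by subtracting the loss from the barrier and exponentiating. Implied constants depend only on the parameters in the lemma, and $\eta$ is small.

**(1) Rescaling.** Put $h=\sqrt\eta$. Choose a unit vector $e$ with $\langle g(y),e\rangle=\|g(y)\|$, and let $v=(y-\Theta)/h-e$, so that $\|v\|\le K+1$. Define
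$$Y_j=\frac{\Theta^{\tau+j}-\Theta}h,\qquad z_j=Y_j-\frac jNv,\qquad V_j=\frac{f(\Theta^{\tau+j})-f(\Theta)}\eta.$$
Let $J$ be the first $j$ at which $j=N$, $V_j\le-K$, or $\|z_j\|>1$.

If $V_J\le-K$, the first outcome holds. If $J=N$ and $\|z_N\|\le1$, then $\Theta^{\tau+N}-y=h(z_N-e)$ has norm at most $2h$ and nonpositive inner product with $g(y)$. By (1), the second outcome holds. Call these two cases *success*.

**(2) The barrier.** Let $\psi(s,Y)=Ae^{Cs}\chi^2$, where $\chi=1-\|z\|^2$ and $z=Y-sv$. Then
$$\partial_s\psi=Ae^{Cs}\big(C\chi^2+4\chi\langle z,v\rangle\big),\qquad\nabla^2\psi=Ae^{Cs}\big(8zz^\top-4\chi I\big).$$
Fix $j<J$ and condition on $\mathcal F_{\tau+j}$. Write $G=G^{\tau+j}$, $g=g^{\tau+j}$ and $\rho=\eta_{\tau+j}/\eta\in[\frac12,1]$. Evaluating derivatives at $(j/N,Y_j)$, set
$$P=\frac{\partial_s\psi}{N\eta}+\frac{\rho^2}2G^\top\nabla^2\psi\,G.$$
Since $0\le\chi\le1$,
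$$\mathbb EP\ge Ae^{Cj/N}\big(\tfrac C2\chi^2-c_2\chi+\sigma^2\big),\qquad c_2=4K(K+1)+\sigma^2+2L^2.$$
Choose $C=c_2^2/\sigma^2$, so that the bracket is at least $\sigma^2/2$. With $A=\max\{K+2,\,2(b+2)/\sigma^2\}$, we get $\mathbb EP\ge b+2$. Also $|P|=O(1)$.

**(3) A submartingale.** Let $W_j=\psi(j/N,Y_j)-V_j$. Taylor's formula gives
$$\psi\big(\tfrac{j+1}N,Y_{j+1}\big)-\psi\big(\tfrac jN,Y_j\big)=-h\rho\langle\nabla\psi,G\rangle+\eta P+O(\eta h).$$
By (1), $V_{j+1}-V_j\le-\rho\langle g,G\rangle+b\eta$. Therefore
$$W_{j+1}-W_j\ge X:=h\rho\langle w,G\rangle+\eta(P-b-1),\qquad w:=g/h-\nabla\psi.$$
Let $M=4Ae^C$, which bounds $\|\nabla\psi\|$, and let $\kappa=6M^2/\sigma^2$. Since $\mathbb EG=h(w+\nabla\psi)$,
$$\mathbb EX\ge\eta\big(1+\rho\|w\|(\|w\|-M)\big).$$

If $\|w\|\ge M$, Jensen's inequality gives $\mathbb Ee^{\kappa X}\ge1$.

If $\|w\|<M$, then $|X|=O(h)$ and $\mathbb EX^2\ge\eta\sigma^2\|w\|^2/4-O(\eta h)$. Using $e^x\ge1+x+x^2/3$ for $x\ge-1$,
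$$\mathbb Ee^{\kappa X}-1\ge\kappa\eta\big(1-M\|w\|+\tfrac12M^2\|w\|^2-O(h)\big)\ge\kappa\eta\big(\tfrac12-O(h)\big)\ge0.$$
Thus $e^{\kappa W_{j\wedge J}}$ is a submartingale, and $W_0=A$.

**(4) Stopping.** We have $\|z_J\|\le1+O(h)$, so the iterates up to time $\tau+J$ stay in the given ball. There $f$ is $L$-Lipschitz, because $\|g\|\le L$. Hence $V_J\ge-K-L^2$ and $W_J\le Ae^C+K+L^2$.

On failure, $V_J>-K$ and $1<\|z_J\|\le1+O(h)$. Then $\psi=O(\eta)\le1$, so $W_J\le K+1\le A-1$. Optional stopping gives
$$e^{\kappa A}\le e^{\kappa(A-1)}+\Pr(\text{success})\,e^{\kappa(Ae^C+K+L^2)}.$$
This is the required lower bound. ∎

## Appendix D. Supporting Lemmas

**Lemma D.1.** If $\|G\|\le L$ at $\Theta^t$, then for every $a>0$,
$$\mathbb E_te^{a(f_{t+1}-f_t)}\le\exp\Big(-a\eta_t\big[(1-\tfrac12a\eta_tL^2)\|g^t\|^2-b\eta_t\big]\Big).\tag{7}$$
Suppose further that $\eta_t\le\eta$ for $t\ge\tau$, and that $\|G\|\le L$ and $\|g\|^2\ge4b\eta$ on a Borel set $D$. Then
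$$\exp\Big(\frac{f_t-f_\tau}{L^2\eta}+\frac\beta2\sum_{\tau\le s<t}\eta_s\Big),\qquad t\ge\tau,$$
stopped on leaving $D$, is a supermartingale.

*Proof.* By (1), $f_{t+1}-f_t\le-\eta_t\langle g^t,G^t\rangle+b\eta_t^2$. The inner product has conditional mean $\|g^t\|^2$ and absolute value at most $L\|g^t\|$. Hoeffding's lemma gives (7). For $a=1/(L^2\eta)$, the bracket in (7) is at least $b\eta$ on $D$, and $ab\eta=\beta/2$. ∎

The next estimate is a standard use of the condition $\eta_t\log t\to0$ (cf. Benaïm, 1999).

**Lemma D.2.** Let $\eta_t$ be nonincreasing with $\eta_t\log t\to0$. Let $I_t\in\mathcal F_t$, and let $X_t$ be $\mathcal F_{t+1}$-measurable. Suppose that, for large $t$, $|X_t|\le M$ and $\mathbb E_tX_t\le-2\epsilon<0$ on $I_t$. Then almost surely
$$\limsup_{\tau\to\infty}\ \sup_{t\ge\tau}\ \sum_{s=\tau}^t\eta_s(X_s+\epsilon)\mathbf 1_{I_s}\le0.$$

*Proof.* Let $a=2\epsilon/(M^2\eta_\tau)$. By Hoeffding's lemma, the exponential of $a$ times the sum is a supermartingale. The supremum therefore exceeds $r>0$ with probability at most $e^{-ar}$. This is summable in $\tau$, so Borel–Cantelli applies. ∎

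**Lemma D.3.** Let $\zeta>0$ and let the losses be convex.

1. If $\{g=0\}$ is nonempty and bounded, then $R$ is coercive.
2. If $R$ is coercive and Assumption 3 holds, then MSGD with the steps of Theorem 5.3(c) is almost surely bounded.

*Proof.* (1) Otherwise the convex function $R$ is nonincreasing along some direction $u\ne0$ from every point. Take $\Theta$ with $g(\Theta)=0$. Each convex function $s\mapsto\ell(x,\theta_i+su)$ is either nonincreasing or tends to infinity. By Fatou's lemma, it is nonincreasing for almost every $x$.

Since $p_i>0$ and $\langle g_i(\Theta),u\rangle=0$, its slope at $0$ vanishes almost surely. It is therefore constant for $s\ge0$. The cocoercivity inequality $\|\nabla\ell(x,\theta)-\nabla\ell(x,\theta')\|^2\le\beta\langle\nabla\ell(x,\theta)-\nabla\ell(x,\theta'),\theta-\theta'\rangle$ shows that the gradient is constant along the ray too. Hence $g(\Theta+s(u,\dots,u))=0$ for all $s\ge0$, a contradiction.

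(2) Put $\ell_0=\sup_x\ell(x,0)$. Choose $r>0$ such that $\frac\zeta k(R(\theta)-\ell_0)\ge2\ell_0+2$ when $\|\theta\|=r$. On that sphere, $\ell\le M:=2\ell_0+\beta r^2$.

Suppose $\eta_t\le1/(2\beta)$ and service $i$ is selected. Convexity and $\|\nabla\ell\|^2\le2\beta\ell$ give
$$\|\Theta^{t+1}\|^2-\|\Theta^t\|^2\le\eta_tX_t,\qquad X_t=2\ell_0-\min\{\ell(x^t,\theta_i^t),M\}.$$
For $\|\theta\|\ge r$, convexity also gives $\min\{\ell(x,\theta),M\}\ge\ell(x,r\theta/\|\theta\|)-\ell_0$. Thus $\mathbb E_tX_t\le-2$ on $I_t=\{\|\Theta^t\|^2\ge kr^2\}$.

By Lemma D.2, $\|\Theta^t\|^2$ grows by at most $1$ during any sufficiently late run of times at which $I_t$ holds. A single step adds at most $2\ell_0\eta_t$, so the iterates are bounded. ∎

## Appendix E. Proofs for the Examples

### E.1 Proof of Corollary 6.1

**Item 1.** Properties (1) and (2) hold for the regularized objective and update, with $\beta+\lambda$ in place of $\beta$. For (2), use Minkowski's inequality and $(\sqrt{\beta a}+\sqrt{\lambda a'})^2\le(\beta+\lambda)(a+a')$.

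The update is locally bounded. Every point is excited, since otherwise the proof of Lemma 4.4 would make $\langle u_i,\nabla\ell(x,\theta_i)\rangle$ almost surely constant for some $u_i\ne0$. The criticality proof in C.1 and all of C.2 use nothing else. The regularized objective is coercive, so a limit point exists.

It remains to show that, for almost every anchor, every point is regular. We adapt the generic-perturbation argument of Drusvyatskiy et al. (2016), using the parametrization of Minty (1962) in place of semialgebraicity.

The proximal map $J=(I+\partial H)^{-1}$ is $1$-Lipschitz on $\mathbb R^{kd}$. Moreover, $v\in\partial f(\Theta)$ exactly when $\Theta=J(z)$ for $z=(1+\beta)\Theta-v$. Define the Lipschitz map
$$T(z)=J(z)+\lambda^{-1}\big((1+\beta)J(z)-z\big).$$
For such $\Theta,v,z$, we have $v+\lambda(\Theta-\Theta^\circ)=\lambda(T(z)-\Theta^\circ)$. Choose $\Theta^\circ$ outside the null set in (F5).

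Suppose $\Theta^*$ is not regular. Then there are $\Theta^j\to\Theta^*$ with
$$\|g(\Theta^j)+\lambda(\Theta^j-\Theta^\circ)\|<\|\Theta^j-\Theta^*\|/j.$$
The points $z^j=(1+\beta)\Theta^j-g(\Theta^j)$ converge to some $z^*$, with $J(z^*)=\Theta^*$ and $T(z^*)=\Theta^\circ$. They satisfy
$$\lambda\|T(z^j)-T(z^*)\|<\|z^j-z^*\|/j.$$
This contradicts the invertibility of $DT(z^*)$.

**Item 2.** Only finitely many weight patterns $p(\cdot,\Theta)$ occur. At every point, $g$ thus agrees with the gradient of one of finitely many functions $F(\Theta)=\mathbb E\sum_ip_i(x)\ell(x,\theta_i)$. Each is $\frac\zeta k\sum_iR(\theta_i)$ plus a convex function, so it is strongly convex on bounded sets.

If $\nabla F(\Theta^*)=0$, strong convexity gives the error bound for $\nabla F$ near $\Theta^*$. Otherwise $\|\nabla F\|$ is bounded below near $\Theta^*$. Hence every point is regular.

The iterates are bounded because $f$ is coercive, so Lemma 4.4 and Theorem 5.3(b) apply. Each $\nabla F$ has at most one zero, so the set $Z$ of C.2 is finite. A single large $\eta_c$ therefore meets the threshold at all its points.

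**Item 3.** Combine Lemma D.3(2), Lemma 4.4 and Theorem 5.3(c). For the stated criterion for tameness, restrict $\Theta$ to a closed ball. The integrand of each mixture component is built from restricted analytic and semialgebraic functions by minima, sums and products. It is therefore globally subanalytic, and (F4) applies. ∎

### E.2 Proof of Proposition 6.2

Write $e=\Theta-\Theta^*$. When $\|e\|_\infty<1$, user $-4$ prefers service 1 and user $8$ prefers service 2. User $0$ prefers service 2 exactly when $e_1+e_2<0$. In that region,
$$g(\Theta)=\tfrac12\big(\phi'(\theta_1)+2,\ \phi'(\theta_2)-2\big)=\tfrac12(e_1^\nu,e_2^\nu).$$
Hence $\Theta^*$ is critical.

As $e\to0$, the vector $g$ tends to $(-\frac14,-\frac14)$ on $\{e_1+e_2>0\}$ and to $(-\frac18,-\frac18)$ on $\{e_1+e_2=0\}$. In particular $g(\Theta^*)\ne0$, so $\Theta^*$ is not a local minimizer. For $\nu=1$, we have $f-f(\Theta^*)=\frac14\|e\|^2=\|g\|^2$ on $\{e_1+e_2<0\}$. This gives regularity and modulus $\frac12$.

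Index time by $n=t+t_0$, so that $\eta_n=\eta_cn^{-\gamma}$. Choose $a\in(0,\gamma-\frac12)$ and $\epsilon\in(0,1)$ such that, for large $n$,
$$\tfrac12\eta_n\big((1+\epsilon)n^{-a}\big)^\nu\le n^{-a}-(n+1)^{-a}.\tag{8}$$
In case 1, take $\frac12\eta_c(1+\epsilon)<a<\frac12$. In case 2, take $a(\nu-1)>1-\gamma$.

Let $\xi^n=G^n-g^n$ until $e$ leaves $(-1,0)^2$, and let $\xi^n=0$ afterward. Put $r^n=\sum_{s\ge n}\eta_s\xi^s$. Azuma's inequality gives
$$\Pr(|r_i^n|>\epsilon n^{-a})\le2\exp(-c\,n^{2\gamma-1-2a})$$
for a constant $c>0$. So, with probability tending to one as $t_0\to\infty$, we have $|r_i^n|\le\epsilon n^{-a}$ for both $i$ and all $n>t_0$. Work on this event.

Put $z_i^n=-e_i^n+r_i^n$. We show by induction that $n^{-a}\le z_i^n\le\frac34$, which holds initially for large $t_0$. These bounds imply $e^n\in(-1,0)^2$ and $|e_i^n|\le(1+\epsilon)z_i^n$. Hence
$$z_i^n\ \ge\ z_i^{n+1}=z_i^n-\tfrac12\eta_n|e_i^n|^\nu\ \ge\ z_i^n-\tfrac12\eta_n\big((1+\epsilon)z_i^n\big)^\nu.$$
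For large $t_0$, the last expression is increasing in $z_i^n\in[0,1]$. By (8), it is at least $(n+1)^{-a}$, which completes the induction.

The iterates therefore stay in the box, where $g=\frac12(e_1^\nu,e_2^\nu)$. By the claim in C.1, their only limit point is $\Theta^*$. ∎
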